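# Optimal Partition Features for the Uniformly Rotated Mondrian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition features approximate a kernel by counting the partitions in which two inputs share a cell. The uniformly rotated Mondrian kernel of Osborne and O'Reilly approximates an isotropic kernel in this way, with error of order $M^{-1/2}$ from $M$ independent partitions. We ask how much any other choice of $M$ weighted partitions could gain, with no restriction on the number or shape of the cells. In every fixed dimension $d\ge3$, we show that the optimal $L^2$ error is $M^{-1/2-1/d}$, up to a logarithmic factor. The limit of the unrotated Mondrian kernel can be approximated at a rate close to $M^{-1}$, so the rotation carries a polynomial cost that no choice of partitions removes. In high dimension, we show that uniform error $\delta$ requires order $d/(\delta^2\log^3(1/\delta))$ partitions. In that regime, independent rotated Mondrians are already optimal up to logarithmic factors.

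## 1 INTRODUCTION

Rahimi and Recht (2007) showed that a kernel machine can be replaced by a linear model on an explicit feature map $z$ satisfying
$$k(x,y)\approx z(x)^Tz(y).$$
In one of their constructions, $z(x)$ records the cell containing $x$ in each of $M$ random partitions. Such a vector may be very long, but it has only $M$ nonzero entries, and $M$ governs the cost of a stochastic gradient step. Balog et al. (2016) drew the partitions from the Mondrian process, whose axis-aligned cuts produce the Laplace kernel. Osborne and O'Reilly (2025) gave each Mondrian partition its own uniform rotation. They identified the resulting isotropic limit $k_\infty$ and proved, for small $\delta$, that the uniform error on a bounded domain exceeds $\delta$ with probability
$$\mathcal O\big(M^{d+d/(2d+1)}e^{-M\delta^2/(4d+2)}\big).$$

There are many ways one might try to improve on this. The rotations could be spread evenly, the cuts could be stratified, the partitions could be reweighted, or the boxes could be replaced by cells of another shape. A lower bound that covers all of these must apply to arbitrary partitions. It does not follow from a rank bound, because a single partition can have arbitrarily many cells.

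We prove two such lower bounds and match each up to logarithmic factors. In fixed dimension, no $M$ weighted partitions approximate $k_\infty$ with $L^2$ error below order $M^{-1/2-1/d}$. For $d\ge3$ we attain this rate, up to a logarithmic factor, by jittering the inputs of rotated Mondrians and cancelling the sampling error with two-cell partitions of small weight. In high dimension, nearly $d/\delta^2$ partitions are needed for uniform error $\delta$, and the original construction achieves this up to logarithms.

### 1.1 Related Work

The convergence results of Balog et al. (2016), O'Reilly and Tran (2022), and Osborne and O'Reilly (2025) are upper bounds at the Monte Carlo rate for independent partitions. Faster rates are known for Fourier features (Avron et al., 2016; Dao et al., 2017). We know of no published lower bound for arbitrary partitions approximating $k_\infty$.

The closest lower bounds concern the total length of a feature vector. They include Alon's (2009) rank bound, the bounds of Yi et al. (2015) for binary embeddings, and the bound of Mahabadi et al. (2026) for the Gaussian kernel. Ours count only the partitions.

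Several of our tools are borrowed. We use the positivity arguments of Welch (1974) and Sidelnikov (1974). We combine them with the principle that an indicator function must have energy at high frequencies, which appears in discrepancy theory (Chazelle et al., 1995) and in the study of rotation sensitivity (Kindler and O'Donnell, 2012). Our construction follows the classical control variate strategy of sampling only a small remainder. Its final rounding step is that of Charikar and Wirth (2004).

## 2 BACKGROUND

The *Mondrian process* (Roy and Teh, 2009) starts from an axis-aligned box. Each current box splits at a rate equal to the sum of its side lengths. The side to be cut is chosen with probability proportional to its length, and the position of the cut is uniform. The process stops at the *lifetime* $\lambda>0$. A sub-box whose side lengths sum to $s$ is then uncut with probability $e^{-\lambda s}$.

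A *uniformly rotated Mondrian tessellation* is obtained by applying a uniform rotation to the inputs first. Write $|\cdot|$ for the Euclidean norm. By Theorem 1 of Osborne and O'Reilly (2025), two points share a cell with probability
$$k_\infty(x,y)=\kappa(x-y),\qquad \kappa(u)=\mathbb E\,e^{-\lambda\|v\|_1|u|},$$
where $v$ is uniform on the unit sphere. In particular, $\kappa$ is $\lambda\sqrt d$-Lipschitz.

Let $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,dx$ and $\langle\xi\rangle=1+|\xi|$. The transform of $e^{-s|u|}$ is a constant multiple of $s(s^2+4\pi^2|\xi|^2)^{-(d+1)/2}$. Since $1\le\|v\|_1\le\sqrt d$, it follows that
$$c\langle\xi\rangle^{-d-1}\le\hat\kappa(\xi)\le C\langle\xi\rangle^{-d-1}.\tag{1}$$

Throughout, $\mathcal X\subset\mathbb R^d$ is a bounded Borel set with nonempty interior. We translate and rescale it freely, which only changes $\lambda$. The positive constants $c,C$ may depend on $d,\lambda,\mathcal X$, except in Theorem 3 and its proof, where they are absolute.

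## 3 PARTITION KERNELS

A *partition kernel of order $M$* is a function
$$K(x,y)=\sum_{m=1}^M w_m\sum_{A\in\Pi_m}\mathbf 1_A(x)\mathbf 1_A(y),$$
where $w_m\ge0$ and each $\Pi_m$ is a partition of $\mathcal X$ into countably many Borel cells. Its feature map $z(x)=(\sqrt{w_m}\,\mathbf 1_A(x))_{m,A}$ has at most $M$ nonzero entries. The uniformly rotated Mondrian kernel $k_M$ is the case of independent rotated Mondrians with $w_m=1/M$. It satisfies
$$\mathbb E\|k_M-k_\infty\|_{L^2(\mathcal X^2)}^2=\frac1M\iint_{\mathcal X^2}k_\infty(1-k_\infty).$$

Our construction uses a variant of these partitions. For large $M$, let $\ell=\log M$ and let $N=2^J$ be the largest power of two with
$$N^d\le M/\ell^6.\tag{2}$$
Divide $[0,1)^d$ into cubes of side $\varepsilon=1/(4M^2)$, which we call *pixels*. The cube $U=[1/4,3/4)^d$ is a union of pixels. A *jittered partition* of $[0,1)^d$ is generated as follows.

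1. Sample a uniformly rotated Mondrian tessellation, running the process on the box $[-2\sqrt d,2\sqrt d]^d$.
2. For each pixel, sample an independent copy of a displacement $\zeta$. For $0\le i\le J$, with probability $2^i/(4N)$ it is uniform on the ball of radius $2^{-i}$ about the origin. Otherwise it is zero.
3. Assign the whole pixel to the cell containing its displaced center.

We note that $\mathbb P[\zeta=0]\ge1/2$ and $\mathbb E|\zeta|\le C\ell/N$.

## 4 MAIN RESULTS

### 4.1 Optimal Rate in Fixed Dimension

Our first result is deterministic, so it applies to every sampling scheme.

**Theorem 1.** *For $d\ge1$, every partition kernel $K$ of order $M$ satisfies*
$$\|K-k_\infty\|_{L^2(\mathcal X^2)}\ge cM^{-1/2-1/d}.$$

The same lower bound follows for the uniform error. Our second result shows that the exponent is sharp in $L^2$.

**Theorem 2.** *For $d\ge3$ and $M\ge2$, there is a partition kernel $K$ of order $M$ with*
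$$\|K-k_\infty\|_{L^2(\mathcal X^2)}\le CM^{-1/2-1/d}\log^5M.$$
*Its weights sum to $1+\mathcal O(M^{-1/d}\log^4M)$.*

By (1), the $j$-th eigenvalue of $k_\infty$ on $\mathcal X$ has order $j^{-1-1/d}$ (Widom, 1963). Up to the logarithm, $M$ partitions are therefore as accurate as the best $M$ real-valued features.

### 4.2 Cost of the Rotation

For comparison, we record a consequence of known discrepancy bounds.

**Proposition 1.** *For $M\ge2$, there is a partition kernel of order $M$ that approximates the Laplace kernel $e^{-\lambda\|x-y\|_1}$ uniformly on $\mathcal X$ with error at most $CM^{-1}\log^CM$.*

Thus error $\delta$ costs at most $\delta^{-1}$ partitions before the rotation, up to logarithms, and at least order $\delta^{-2d/(d+2)}$ after it. The gap is polynomial for every $d\ge3$.

### 4.3 Uniform Approximation in High Dimension

Our last result tracks the dependence on $d$. The length scale of $k_\infty$ is $1/(\lambda\sqrt d)$, and we take a ball of that radius.

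**Theorem 3.** *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $d\ge C\log(1/\delta)$, and let $\mathcal X$ be a closed ball of radius $1/(\lambda\sqrt d)$. If a partition kernel $K$ of order $M$ satisfies $\sup_{\mathcal X^2}|K-k_\infty|\le\delta$, then*
$$M\ge\frac{c\,d}{\delta^2\log^3(1/\delta)}.\tag{3}$$
*On the other hand, for every $M$,*
$$\mathbb P\Big[\sup_{\mathcal X^2}|k_M-k_\infty|>\delta\Big]\le3\big(60\sqrt d/\delta\big)^{2d}e^{-M\delta^2/50}.\tag{4}$$

The bound (4) comes from a standard net argument. We include it because it shows that $\mathcal O(d\delta^{-2}\log(d/\delta))$ independent rotated Mondrians suffice, which matches (3) up to logarithms.

## 5 SAMPLING ERROR OF JITTERED PARTITIONS

Adding partitions can only add a positive semidefinite kernel. To prove Theorem 2, we therefore need a first approximation whose error is nearly positive semidefinite. That error must also have a small diagonal, so that it is cheap to sample.

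**Lemma 1.** *Let $d\ge3$ and let $M$ be large. There are $M$ jittered partitions, at least $cM$ of which have a single cell, and a positive semidefinite matrix $\Gamma$ indexed by the pixels of $U$, such that*
$$\max_p\Gamma_{pp}\le C\ell/N,\qquad \big\|(1-1/N)K_0+\Gamma-k_\infty\big\|_{L^2(U^2)}\le CN^{-1-d/2}.$$
*Here $K_0$ is the kernel of these partitions with weights $1/M$, and $\Gamma$ is viewed as a step function.*

The proof is in the Appendix. Jittering lowers the spectral density of the mean kernel at frequency $\xi$ by a fraction of order at least $\min(|\xi|/N,1)$, for $|\xi|\ge1$. This deficit absorbs the sampling error between nearby frequency bands. The error between widely separated bands has low rank, and we handle it by completing a square. The two estimates together cover all pairs of bands when $d\ge3$.

## 6 PROOFS OF MAIN RESULTS

*Proof of Theorem 1.* We may assume that $\mathcal X=[0,1]^d$. Let $\delta=\|K-k_\infty\|_2$, let $n>2d$ be an even integer, and define
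$$Df(x)=\sum_{a=0}^d(-1)^a\binom da f(x+ae_1/n),\qquad x\in\Omega=[0,1-d/n)\times[0,1]^{d-1}.$$
This operator has norm at most $2^d$ from $L^2(\mathcal X)$ to $L^2(\Omega)$. We apply it in both variables. By Plancherel's theorem and (1),
$$\|D_xD_yk_\infty\|_2^2\le\int\hat\kappa(\xi)^2\,|e^{2\pi i\xi_1/n}-1|^{4d}\,d\xi\le Cn^{-d-2},$$
where we used $4d>d+2$. Hence
$$\|D_xD_yK\|_2\le4^d\delta+Cn^{-1-d/2}.\tag{5}$$

Let $\psi(x)=1$ for $x_1<1/2$ and $\psi(x)=-1$ otherwise. We claim that every Borel set $A$ satisfies
$$\|D\mathbf 1_A\|_2^2\ge\frac1n\Big|\int_A\psi\Big|.\tag{6}$$
For $x\in[0,1/n)\times[0,1]^{d-1}$, consider the sequence $\mathbf 1_A(x+ae_1/n)$ for $0\le a<n$. Let $B$ be the set of $x$ for which it is not constant. Constant sequences contribute nothing to $\int_A\psi$, so $|\int_A\psi|\le n\operatorname{vol}(B)$.

If all $d$-th differences of the sequence vanish, it agrees with a polynomial $P$ of degree less than $d$. Then $P(P-1)$ has $n>2d$ zeros, so $P$ is constant. For $x\in B$, some $d$-th difference is therefore a nonzero integer. This gives $\|D\mathbf 1_A\|_2^2\ge\operatorname{vol}(B)$ and proves (6).

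Put $\beta_m=\sum_{A\in\Pi_m}(\int_A\psi)^2$, which lies in $[0,1]$. Expanding the square and keeping only the diagonal terms, we get
$$\begin{aligned}\|D_xD_yK\|_2^2&=\sum_{m,m'}w_mw_{m'}\sum_{A\in\Pi_m,\,A'\in\Pi_{m'}}\langle D\mathbf 1_A,D\mathbf 1_{A'}\rangle^2\\&\ge\frac1{n^2}\sum_mw_m^2\beta_m\ge\frac1{n^2M}\Big(\sum_mw_m\beta_m\Big)^2.\end{aligned}$$
Now $\sum_mw_m\beta_m=\langle\psi,K\psi\rangle\ge c_1-\delta$, where $c_1=\langle\psi,k_\infty\psi\rangle$ is positive by (1). We may assume $\delta\le c_1/2$, and then (5) gives
$$4^d\delta\ge\frac{c_1}{2n\sqrt M}-Cn^{-1-d/2}.$$
Taking $n=2\lceil C'M^{1/d}\rceil$ with $C'$ large proves the theorem. $\square$

*Proof of Theorem 2.* We may assume that $\mathcal X\subset U$. It suffices to construct a kernel of order $2M$ for large $M$. Take $K_0$ and $\Gamma$ from Lemma 1, and put $W=C_1\ell^2/N$.

Let $(g_p)$ be a centered Gaussian vector with covariance $\Gamma$, and let $\tilde g_p$ be $g_p$ clipped to $[-\sqrt W,\sqrt W]$. For $C_1$ large, the Gaussian tail bound gives $\mathbb E(g_p-\tilde g_p)^2\le M^{-4}$. Consequently $\mathbb E\tilde g_p\tilde g_q=\Gamma_{pq}+\mathcal O(M^{-2})$.

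Given $g$, draw independent signs $s_p$ with means $\tilde g_p/\sqrt W$, and divide the pixels into two cells according to their signs. For $p\ne q$,
$$2W\,\mathbb P[s_p=s_q]=W+W\,\mathbb Es_ps_q=W+\Gamma_{pq}+\mathcal O(M^{-2}).$$
Let $K_1$ be the kernel of $M$ independent partitions of this kind, each with weight $2W/M$. Each value of $K_1$ has variance at most $W^2/M$, and the pairs lying in a common pixel have measure at most $\varepsilon^d$. By (2),
$$\mathbb E\|K_1-W-\Gamma\|_2^2\le C\big(W^2/M+M^{-4}\big)\le CN^{-d-2}.$$
Fix a realization satisfying this bound, and set
$$K=(1-1/N)K_0-W+K_1.$$

Since $W\to0$, the constant $W$ can be taken out of the weights of the $cM$ single-cell partitions while keeping those weights nonnegative. So $K$ is a partition kernel of order $2M$. By Lemma 1, its error is at most
$$CN^{-1-d/2}\le C(\ell^6/M)^{1/2+1/d}\le C\ell^5M^{-1/2-1/d}.$$
Its weights sum to $1-1/N+W=1+\mathcal O(\ell^4M^{-1/d})$. $\square$

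*Proof of Theorem 3.* Rescale so that $\mathcal X$ is the unit ball and $\lambda=d^{-1/2}$. On the unit sphere, $k_\infty(x,y)=\Phi(x\cdot y)$, where
$$\Phi(t)=\mathbb E\,e^{-\beta\sqrt{2-2t}},\qquad\beta=\|v\|_1/\sqrt d.$$
The Taylor coefficients of $1-\sqrt{1-t}$ are nonnegative. Hence $\Phi(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $\sum_ja_j=1$. Since $\beta\le1$ and $\mathbb E\beta\ge\sqrt{2/\pi}$, we also have $\Phi(0)-\Phi(-1)\ge c$.

Below, $x$ and $y$ are independent uniform points of the sphere. We use the standard formula, for even $q$,
$$\alpha_{d,q}:=\mathbb E(x\cdot y)^q=\frac{(q-1)!!}{d(d+2)\cdots(d+q-2)},\qquad\frac{q}{2e(d+q)}\le\alpha_{d,q}^{2/q}\le\frac qd.\tag{7}$$

**Step 1: choosing one cell from each partition.** Let $A_m\in\Pi_m$ be a cell of largest normalized spherical measure $\mu_m$. Let $r_m$ be the probability that $\Pi_m$ separates $x$ from $y$, and let $r_m'$ be the probability that it separates $x$ from $-x$. Passing through $y$ shows that $r_m'\le\min(1,2r_m)$. Also $\mu_m^2\le1-r_m\le\mu_m$. Therefore
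$$r_m'-r_m\le\min(1-r_m,r_m)\le4\mu_m(1-\mu_m).$$
Moreover,
$$\sum_mw_m(r_m'-r_m)=\mathbb EK(x,y)-\mathbb EK(x,-x)\ge\Phi(0)-\Phi(-1)-2\delta.$$
For $\delta_0$ small, we conclude that
$$\sum_mw_m\mu_m(1-\mu_m)\ge c.\tag{8}$$

**Step 2: removing low frequencies.** Let $L=\lceil\log_2(1/\delta)\rceil$, and give the circle normalized measure. The de la Vallée Poussin kernel $V$ is an even trigonometric polynomial of degree at most $2L$ with $\|V\|_1\le3$. Convolution with $V$ fixes all trigonometric polynomials of degree at most $L$.

Let $\gamma(\theta)=b\cos\theta+b'\sin\theta$ for a uniformly random orthonormal pair $(b,b')$, and define
$$Tf(\gamma)=f(\gamma(0))-\big((f\circ\gamma)*V\big)(0).$$
Thus $T$ integrates $f\circ\gamma$ against a fixed signed measure of total variation at most $4$. It annihilates polynomials of degree at most $L$.

Put $\phi=\mathbf 1_{A_m}\circ\gamma$ and $g=\phi*V$. Bernstein's inequality gives $|g'|\le6L$. If $g$ takes the value $1/2$, then $|\phi-g|\ge1/4$ on an arc of length $1/(12L)$. Otherwise $|\phi-g|\ge1/2$ on all of $\{\phi=0\}$ or on all of $\{\phi=1\}$. In either case
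$$\|\phi-g\|_2^2\ge\frac cL\operatorname{Var}\phi,$$
where the variance is taken over the circle.

The law of $\gamma$ is invariant under shifts of $\theta$, so $s(\theta)=\mathbb P[\phi(0)\ne\phi(\theta)]$ satisfies $s(\theta)\le s(\theta')+s(\theta-\theta')$. Averaging over $\theta'$ gives $s(\theta)\le4\,\mathbb E\operatorname{Var}\phi$. Averaging next over the angle $\theta$ between $x$ and $y$ gives $2\mu_m(1-\mu_m)\le4\,\mathbb E\operatorname{Var}\phi$.

Shift invariance also gives $\mathbb E(T\mathbf 1_{A_m})^2=\mathbb E\|\phi-g\|_2^2$. By (8), the vector $\mathbf u=(\sqrt{w_m}\,T\mathbf 1_{A_m})_m\in\mathbb R^M$ therefore satisfies
$$\mathbb E|\mathbf u|^2\ge c/L.\tag{9}$$

**Step 3: comparing moments.** Let $\mathbf z=(\sqrt{w_m}\,T\mathbf 1_A)_{m,A}$, a bounded random vector in $\ell_2$. For an independent copy $\gamma'$ of $\gamma$, put
$$H=\langle\mathbf z(\gamma),\mathbf z(\gamma')\rangle.$$
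This is the result of applying $T$ to both variables of $K$. Let $p$ be the largest even integer at most $d/(4L)$. Our assumption on $d$ ensures that $p\ge\max(2,d/(8L))$.

On the sphere, $K(x,y)$ differs from $\sum_{j<L}a_j(x\cdot y)^j$ by at most $\delta+|x\cdot y|^L$, and $T$ annihilates this polynomial. For fixed angles, $\gamma(\theta)$ and $\gamma'(\theta')$ are independent and uniform. Minkowski's inequality and (7) give
$$(\mathbb EH^p)^{1/p}\le16\big(\delta+(pL/d)^{L/2}\big)\le32\delta.$$

On the other hand, $\mathbf u$ consists of some of the coordinates of $\mathbf z$, so
$$\mathbb EH^p=|\mathbb E\mathbf z^{\otimes p}|^2\ge|\mathbb E\mathbf u^{\otimes p}|^2.$$
This is the step that removes any dependence on the number of cells. Let $\eta$ be uniform on the unit sphere of $\mathbb R^M$. Then
$$\langle\mathbb E\mathbf u^{\otimes p},\mathbb E\eta^{\otimes p}\rangle=\alpha_{M,p}\,\mathbb E|\mathbf u|^p,\qquad|\mathbb E\eta^{\otimes p}|^2=\alpha_{M,p}.$$
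The Cauchy–Schwarz and Jensen inequalities give $\mathbb EH^p\ge\alpha_{M,p}(\mathbb E|\mathbf u|^2)^p$. With (7) and (9), this yields
$$32\delta\ge\frac cL\sqrt{\frac p{M+p}}.$$
Hence $M\ge p\,(c(\delta L)^{-2}-1)$, which proves (3) for $\delta_0$ small.

**Step 4: the upper bound.** Let $r=\delta/(20\sqrt d)$, and take an $r$-net of $\mathcal X$ with at most $(3/r)^d$ points. A ball of radius $r$ lies in a cube of side $2r$ of any orientation, so it is cut with probability at most $2rd\lambda=\delta/10$. By Hoeffding's inequality, both of the following hold outside an event of probability $3(3/r)^{2d}e^{-M\delta^2/50}$:

- each ball of the net is cut by at most $\delta M/5$ tessellations;
- the error is at most $\delta/10$ at each pair of net points.

Since $\kappa$ is $1$-Lipschitz, the uniform error is then at most $2\delta/5+\delta/10+2r\le\delta$. $\square$

## 7 CONCLUSION

We have determined, up to logarithms, how many partitions the limit of the uniformly rotated Mondrian kernel requires in two regimes. In fixed dimension $d\ge3$, the number is $\delta^{-2d/(d+2)}$ for $L^2$ error $\delta$, which is polynomially fewer than independent sampling uses. In high dimension it is $d/\delta^2$ for uniform error $\delta$, and independent sampling achieves it.

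Theorem 2 is an existence result with very irregular cells, and we make no claim about its computational cost. It also gives no improved uniform bound, since the excess weight appears as an error on the diagonal. We do not know whether Theorem 1 is sharp for $d=2$, for the uniform norm, or for equal weights.

## A APPENDIX

Sections A.1–A.4 prove Lemma 1, and Section A.5 proves Proposition 1.

We identify $[0,1)^d$ with the torus and write $f_n$, $n\in\mathbb Z^d$, for Fourier coefficients. Kernels are identified with integral operators, so their $L^2$ norm $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $\preceq$ for the positive semidefinite order. For a pixel $p$, let $\iota_p=\varepsilon^{-d}\mathbf 1_p$.

Fix two smooth functions with values in $[0,1]$. The first, $\chi$, equals one on $U$ and is supported in $[1/8,7/8]^d$. The second, $a$, is radial, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. For $0\le j\le J$, define the following operators.

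- $Q_j$ multiplies $f_n$ by $1-a(2^{-j}n)$, and $Q_{-1}=I$.
- $\Delta_j=Q_{j-1}-Q_j$.
- $P_j$ projects onto the frequencies at which the multiplier of $\Delta_j$ is nonzero.

The projection $P_j$ has rank at most $C2^{jd}$, and its frequencies satisfy $\langle n\rangle\asymp2^j$. Each frequency belongs to at most two of the $P_j$. We write $T_j$ for either $\Delta_j$ or $Q_j$, and we set
$$\tau_j=2^{-jd}/N.$$

### A.1 Effect of Jittering on the Mean Kernel

For independent displacements $\zeta,\zeta'$, define
$$\tilde k(x,y)=\mathbb E\,k_\infty(x+\zeta,y+\zeta'),\qquad h=k_\infty-(1-1/N)\tilde k.$$
Since $\kappa$ is Lipschitz, $|h|\le C\ell/N$ everywhere.

**Lemma 2.** *There is a constant $c_0>0$ such that*
$$\langle f,hf\rangle\ge2c_0\sum_{i=0}^J\tau_i\|P_if\|_2^2\qquad\text{for }f\in L^2(U),\tag{10}$$
$$0\le\langle\chi f,\tilde k\,\chi f\rangle\le C\sum_n\langle n\rangle^{-d-1}|f_n|^2\qquad\text{for }f\in L^2([0,1)^d).\tag{11}$$

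*Proof.* Let $\varphi(\xi)=\mathbb Ee^{-2\pi i\zeta\cdot\xi}$. It lies in $[0,1]$, because $\zeta$ is symmetric and vanishes with probability at least $1/2$. The spectral density of $\tilde k$ is $\hat\kappa\varphi^2$.

The transform of the uniform law on the unit ball is at most $1-c$ outside the unit ball. For $|\xi|\ge1$, we apply this to the component of $\zeta$ with the largest $i\le J$ such that $2^i\le|\xi|$. This gives $1-\varphi(\xi)\ge c\min(|\xi|/N,1)$. By (1), the spectral density of $h$ is therefore at least
$$\hat\kappa(\xi)\max\big(1/N,\,1-\varphi(\xi)\big)\ge c\,\omega(\xi),\qquad\omega(\xi)=\min\big(\langle\xi\rangle^{-d}/N,\ \langle\xi\rangle^{-d-1}\big).$$

If $f$ is supported in $U$, then $f=\chi f$, and so $f_n=\int\hat\chi(n-\xi)\hat f(\xi)\,d\xi$. We have $\omega(n)\le\omega(\xi)\langle n-\xi\rangle^{d+1}$, and $\hat\chi$ decays rapidly. Cauchy–Schwarz gives
$$\sum_n\omega(n)|f_n|^2\le C\int\sum_n\omega(n)|\hat\chi(n-\xi)|\,|\hat f(\xi)|^2\,d\xi\le C\int\omega|\hat f|^2.$$
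Since $\omega(n)\ge c\tau_i$ on the frequencies of $P_i$, this proves (10).

The same argument proves (11). It now uses the weight $\langle\xi\rangle^{-d-1}$ and the identity $\widehat{\chi f}(\xi)=\sum_nf_n\hat\chi(\xi-n)$. $\square$

### A.2 Energy of a Jittered Partition

Let $z(x)$ be the one-hot vector of a jittered partition, and let $Z=\chi z$, extended periodically. Operators act on $Z$ coordinatewise.

**Lemma 3.** *For all $x$ and $0\le j\le J$,*
$$|T_jZ(x)|\le C,\qquad\mathbb E|T_jZ(x)|^2\le C\ell2^{-j}.\tag{12}$$
*With probability at least $1-M^{-3}$,*
$$\|T_jZ\|_2^2\le C\ell^22^{-j}\qquad\text{for all }0\le j\le J.\tag{13}$$

*Proof.* It suffices to treat $Q_j$. The inverse transform $\check a$ decays rapidly and has integral one, so
$$|Q_jZ(x)|^2\le C\int_{\mathbb R^d}|\check a(u)|\,|Z(x)-Z(x-2^{-j}u)|^2\,du.$$
This gives the first bound. The other two follow if we show that, for all $u$,
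$$\mathbb E|Z(x)-Z(x-u)|^2\le C(|u|+\ell/N),\qquad\|Z-Z(\cdot-u)\|_2^2\le C\ell(|u|+\ell/N),$$
the latter on a single event of probability at least $1-M^{-3}$.

Both estimates are trivial for $|u|\ge1/8$. For smaller $u$, the support of $\chi$ lets us assume that $x$ and $x-u$ lie in $[0,1)^d$. Then
$$|Z(x)-Z(x-u)|^2\le C|u|^2+4\cdot\mathbf 1[z(x)\ne z(x-u)].$$
The indicator has mean at most $C(|u|+\varepsilon+\mathbb E|\zeta|)$, which gives the first estimate.

For the second, every Mondrian cell splits at a rate at most that of the initial box. The number of cells is thus dominated by a Yule process and has a geometric tail. With probability at least $1-M^{-4}$, all cuts therefore lie in at most $C\ell$ hyperplanes. Fix such a tessellation. The points of $[0,1)^d$ within distance $r$ of these hyperplanes have volume at most $C\ell r$.

Call a pixel *bad* if its center is within $|\zeta|+\sqrt d\,\varepsilon$ of one of the hyperplanes, where $\zeta$ is its own displacement. The volume of the bad pixels has mean at most $C\ell^2/N$, and it is a sum of $\varepsilon^{-d}$ independent terms in $[0,\varepsilon^d]$. By Hoeffding's inequality, it exceeds its mean by $1/N$ with probability at most $\exp(-2N^{-2}\varepsilon^{-d})\le M^{-4}$.

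Finally, if $z(x)\ne z(x-u)$, then one of the two points lies in a bad pixel or $x$ is within $|u|$ of a hyperplane. Integrating over $x$ gives the second estimate. $\square$

### A.3 Concentration of the Sampling Error

From now on, we condition the jittered partition on (13). This preserves (12), with a larger constant. Put
$$Y(x,y)=Z(x)\cdot Z(y),\qquad\bar Y=\mathbb EY.$$
Before conditioning, points in different pixels share a cell with probability $\tilde k(x,y)+\mathcal O(\varepsilon)$. Pairs in a common pixel have measure $\varepsilon^d$, and the conditioning changes probabilities by $\mathcal O(M^{-3})$. Hence
$$\|\bar Y-\chi\tilde k\chi\|_2\le CM^{-2}.\tag{14}$$
Combining (11) and (14), and using $M^{-2}\le N^{-d-1}$, we obtain
$$\|T_j\bar YT_j\|_{\rm op}\le C2^{-j(d+1)},\qquad\|Q_J\bar YQ_J\|_2\le CN^{-1-d/2}.\tag{15}$$

Take independent copies $Y_1,\dots,Y_M$ of $Y$, and define
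$$K_0=\frac1M\sum_mY_m,\qquad E=K_0-\bar Y,\qquad F_*=Q_JK_0Q_J.$$
On $U\times U$, this $K_0$ is the equally weighted kernel of the $M$ partitions.

**Lemma 4.** *With positive probability, at least $cM$ of the partitions have a single cell, and the following bounds hold for all $0\le i\le j\le J$ and all pixels $p$:*
$$\|\Delta_iET_j\|_{\rm op}^2\le C\ell^3\,2^{-j-i(d+1)}/M,\tag{16}$$
$$\|\Delta_iEQ_j\iota_p\|_2^2\le C\ell^4\,2^{-i-j}/M,\tag{17}$$
$$\langle\iota_p,F_*\iota_p\rangle\le C\ell/N,\qquad\|F_*\|_2\le CN^{-1-d/2}.\tag{18}$$

*Proof.* We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X$ be a random matrix whose dimensions are polynomial in $M$. Suppose that
$$\|X\|_{\rm op}\le b,\qquad\|\mathbb EXX^*\|_{\rm op},\ \|\mathbb EX^*X\|_{\rm op}\le\sigma^2,\qquad b^2\ell\le CM\sigma^2.$$
Then for each fixed $r$, with probability at least $1-M^{-r}$, the average of $M$ independent copies of $X$ is within $C_r\sigma\sqrt{\ell/M}$ of $\mathbb EX$ in operator norm. This applies here because the range of $Y$ lies in the span of the $\varepsilon^{-d}$ functions $\chi\mathbf 1_p$.

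For (16), take $X=\Delta_iYT_j$. By (13),
$$\|X\|_{\rm op}\le\|\Delta_iZ\|_2\|T_jZ\|_2\le C\ell^22^{-(i+j)/2}.$$
We also have
$$XX^*\preceq\|T_jZ\|_2^2\,\Delta_iY\Delta_i,\qquad X^*X\preceq\|\Delta_iZ\|_2^2\,T_jYT_j.$$
By (13), (15) and $i\le j$, we may take $\sigma^2=C\ell^22^{-j-i(d+1)}$. The condition on $b$ reduces to $\ell^32^{id}\le CM$, which follows from (2).

For (17), take the vector $X=\Delta_iYQ_j\iota_p$. Let $Z_{j,p}$ be the average of $Q_jZ$ over $p$. Then $\|X\|_2\le\|\Delta_iZ\|_2|Z_{j,p}|$. By (12) and (13), we may take $b=C\ell2^{-i/2}$ and $\sigma^2=C\ell^32^{-i-j}$. The condition on $b$ reduces to $2^j\le CM$.

Next, $\langle\iota_p,F_*\iota_p\rangle$ is an average of independent copies of $|Z_{J,p}|^2$. This variable is bounded and has mean at most $C\ell/N$. Hoeffding's inequality gives the first part of (18), since $\sqrt{\ell/M}\le1/N$. It also gives $cM$ single-cell partitions, since the Mondrian process makes no cut with probability bounded below. By a union bound, all the conclusions so far hold with probability tending to one.

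Finally, $\|Q_JYQ_J\|_2\le\|Q_JZ\|_2^2\le C\ell^2/N$. Independence, (15) and (2) give
$$\mathbb E\|F_*\|_2^2\le CN^{-d-2}+\frac{C\ell^4}{MN^2}\le CN^{-d-2}.$$
By Markov's inequality, the second part of (18) holds with probability at least $1/2$. $\square$

### A.4 Proof of Lemma 1

Fix a realization given by Lemma 4. Put
$$j(i)=\lceil(i+J)/2\rceil,\qquad B_i=\Delta_iEQ_{j(i)}.$$
Repeated use of $Q_{i-1}=\Delta_i+Q_i$ gives
$$E=\sum_{i=0}^J\Big(\Delta_iE\Delta_i+\sum_{i<j\le j(i)}(\Delta_iE\Delta_j+\Delta_jE\Delta_i)\Big)+\sum_{i=0}^J(B_i+B_i^*)+Q_JEQ_J.\tag{19}$$
We bound the three parts in turn.

First, let $i\le j\le j(i)$. Then $2^{2j}\le2^{i+1}N$. Since $d\ge3$, it follows that $2^{j(d-1)}\le2^{i+1}N^{d-2}$. By (16) and (2),
$$\frac{\|\Delta_iE\Delta_j\|_{\rm op}^2}{\tau_i\tau_j}\le\frac{C\ell^3N^22^{j(d-1)-i}}M\le\frac{C\ell^3N^d}M\le C\ell^{-3}.$$
For large $M$, the quadratic form of the first part of (19) at $f$ is therefore at most
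$$C\ell^{-3/2}\Big(\sum_i\sqrt{\tau_i}\,\|P_if\|_2\Big)^2\le c_0\sum_i\tau_i\|P_if\|_2^2,$$
where we used $J+1\le C\ell$.

Second, since $B_i=P_iB_i$, completing the square gives
$$B_i+B_i^*\preceq c_0\tau_iP_i+F_i,\qquad F_i=\frac{B_i^*B_i}{c_0\tau_i}.$$
The operator $F_i$ has rank at most $C2^{id}$. Using (16), $2^{j(i)}\ge(2^iN)^{1/2}$, $d\ge3$ and (2), we find
$$\|F_i\|_2\le\frac{C2^{id/2}\|B_i\|_{\rm op}^2}{\tau_i}\le\frac{C\ell^3N^{1/2}2^{i(d-3)/2}}M\le C\ell^{-3}N^{-1-d/2}.$$
Using (17) and $j(i)\ge i$, we also find
$$\langle\iota_p,F_i\iota_p\rangle\le\frac{C\ell^4N2^{i(d-2)}}M\le\frac{C}{\ell^2N}.$$

Third, $Q_JEQ_J\preceq F_*$, because $\bar Y\succeq0$.

Let $F=F_*+\sum_iF_i$, which is positive semidefinite. These three bounds, with (10) and (18), show that
$$E\preceq h+F\ \text{ on }L^2(U),\qquad\|F\|_2\le CN^{-1-d/2},\qquad\langle\iota_p,F\iota_p\rangle\le C\ell/N.$$
Both $h+F$ and $h+F-E$ are positive semidefinite on $L^2(U)$. Hence so is
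$$G=h+F-(1-1/N)E,$$
and so is the matrix $\Gamma_{pq}=\langle\iota_p,G\iota_q\rangle$. For a pixel $p\subset U$, the kernel $Y$ always equals one on $p\times p$, so $E$ vanishes there. It follows that $\Gamma_{pp}\le C\ell/N$.

On $U\times U$, the definitions of $h$ and $E$ give
$$(1-1/N)K_0+G-k_\infty=F+(1-1/N)(\bar Y-\tilde k).$$
By (14), the right side has $L^2$ norm at most $CN^{-1-d/2}$. Now average over pairs of pixels. This operation is an $L^2$ contraction. It fixes $K_0$, sends $G$ to $\Gamma$, and changes $k_\infty$ by $\mathcal O(\varepsilon)$. This proves Lemma 1. $\square$

### A.5 Proof of Proposition 1

Assume that $\mathcal X\subset(0,1)^d$. Let $r=\lceil\lambda\rceil$ and $\mu=\lambda/r\le1$. Define a random subset of $(0,1)$ as follows:

- it is a pair $\{s<t\}$ with density $\mu^2e^{-\mu(t-s)}$;
- it is a single point $s$ with density $\mu(e^{-\mu s}+e^{-\mu(1-s)}-1)\ge0$;
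- otherwise it is empty.

The first two cases together have constant intensity $\mu$. Subtracting the pairs that are counted twice, the configurations meeting an interval of length $t$ have mass
$$\mu t-(\mu t-1+e^{-\mu t})=1-e^{-\mu t}.$$
Taking $t=1$ shows that the law is well defined.

Cut each coordinate axis at $r$ independent copies of this set. In the resulting grid, $x$ and $y$ share a cell with probability $e^{-\lambda\|x-y\|_1}$. Encode the grid as a point of $[0,1]^q$ with $q=2dr$, placing absent cuts at $1$. The event that $x$ and $y$ share a cell says that each coordinate avoids a given interval, so it is a disjoint union of at most $2^q$ axis-parallel boxes.

Theorem 1 of Aistleitner et al. (2017) states that every Borel probability measure on $[0,1]^q$ admits $M$ points whose empirical measure is within $C_q(\log M)^{q-1/2}/M$ of it on all boxes anchored at the origin. By inclusion–exclusion, the same holds on all axis-parallel boxes with a larger constant. The corresponding $M$ grids, with equal weights, give the required kernel. $\square$
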